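# Multiterminal Secret Key Agreement with Little Discussion at Finite Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite multiterminal source with trusted and untrusted helpers, the secrecy capacity at asymptotically zero discussion rate is known to be attained by hashing the maximal common function of the active users. We prove a version of this result for every block length, error level and amount of discussion. Any scheme with $c$ bits of interactive discussion can be replaced by such hashing, with additional error $\eta$ and a loss of at most $\kappa c+(\kappa+4)\log(3/\eta)+1$ key bits. The constant $\kappa$ is a single-letter function of the active users' distribution. For each such distribution, it is the smallest coefficient of $c$ that is valid for all helpers. A strong converse at zero rate follows, as does the exact second-order key length with $o(\sqrt n)$ bits of discussion. With a constant that we do not optimize, these bounds also hold for finite-dimensional quantum sources and a quantum wiretapper.

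**Index Terms.** Multiterminal secret key agreement; Gács–Körner common information; strong converse; second-order asymptotics; hypercontractivity.

## I. Introduction

Secret key agreement by public discussion was formulated for two users in [1], [2] and extended to helpers and to many users in [3], [4]. Without discussion, the common randomness available to two users is governed by their maximal common function $\mathsf G$ [5], and their key rate is the entropy of $\mathsf G$ given the wiretapper's observation [6]. Chan, Mukherjee, Vippathalla and Zhou [7] proved that discussion at asymptotically zero rate does not help, for any number of users and helpers:
$$C_{\rm S}(0)=H(\mathsf G|\mathsf Z_D),\tag{1}$$
where $\mathsf Z_D$ is the wiretapper's observation. Their converse rests on Fano's inequality and a continuity argument. It requires vanishing error, leaves an unspecified $o(n)$ term in the key length, and does not quantify the benefit of a given number of public bits.

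Some of these questions have been answered in other settings. Chan [8] gave a single-letter bound at positive discussion rates for general sources without untrusted helpers, and found the capacity of hypergraphical sources. These are first-order results at vanishing error. For two users without wiretapper's side information, the number of key bits per bit of interaction was characterized in [9], and a strong converse was proved in [10]. The second-order result of [11] concerns two users with unlimited discussion.

The closest non-asymptotic result is that of Liu, Cuff and Verdú [12, Theorem 10], who used hypercontractivity to bound the key length in the presence of an omniscient helper. (See also [13] for a quantitative Gács–Körner theorem.) Their bound does not involve wiretapper's side information, and it is vacuous when $\mathsf G$ is not constant.

In this work, we compare an arbitrary scheme directly with hashing $\mathsf G^n$. The gain from $c$ bits of discussion is at most $\kappa c$ plus a term independent of the block length, and we identify the best $\kappa$ that depends only on the active users' distribution. This strengthens (1) to a strong converse and a second-order expansion, and extends it to a linear bound at positive rates. For classical sources, we apply the method of [12] conditionally on $\mathsf G^n$ and turn the outcome into a list decoder for the wiretapper. We then prove the comparison for finite-dimensional quantum sources, with an unoptimized constant. This needs a different argument, since a quantum scheme need not measure $\mathsf G^n$ at all.

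Section II formulates the problem, Section III states the results and Section IV discusses them. The proofs are in the appendices.

## II. Problem formulation

We use the model of [4], [7]. A finite set $V$ of users contains the active users $A=\{1,\dots,m\}$, $m\ge2$, the untrusted helpers $D\subseteq V\setminus A$, and the silent users $S\subseteq V$. User $i$ observes the component $\mathsf Z_i^n$ of $n$ i.i.d. samples of a finite-valued source $\mathsf Z_V$. It also has private randomness $\mathsf U_i$, independent of everything else. Logarithms are to base 2.

The users outside $S$ speak in turn. Each public message is a function of the speaker's observations, its private randomness and the earlier messages. A scheme *uses $c$ bits* if the transcript $\mathsf F$ takes at most $2^c$ values. Each active user then outputs
$$\mathsf K_i=\phi_i(\mathsf F,\mathsf Z_i^n,\mathsf U_i)$$
in a finite set $K$. The wiretapper sees $\mathsf W=(\mathsf F,\mathsf Z_D^n,\mathsf U_D)$. Side information is modeled by a silent untrusted helper.

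The *error* of a scheme is the total variation distance between $P_{\mathsf K_A\mathsf W}$ and $P_{\rm unif}\times P_{\mathsf W}$, where $P_{\rm unif}$ is uniform on $\{(k,\dots,k):k\in K\}$. Let $L_\epsilon(n,c)$ be the supremum of $\log|K|$ over schemes that use $c$ bits and have error at most $\epsilon$. The secrecy capacity is
$$C_{\rm S}(R):=\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\tfrac1nL_\epsilon(n,nR).$$
We will also consider the weak secrecy criterion of [7], which asks for a random variable $\mathsf K$ with
$$\Pr\{\mathsf K_i=\mathsf K\ \ \forall i\in A\}\to1,\qquad \log|K|-H(\mathsf K|\mathsf W)=o(n).\tag{2}$$

The *maximal common function* $\mathsf G$ maximizes $H(\mathsf G)$ subject to $H(\mathsf G|\mathsf Z_i)=0$ for all $i\in A$. Every other common function is a function of $\mathsf G$. We write $G$ for its range. Let $\ell_\epsilon(n)$ be the largest key length with error at most $\epsilon$ among *hashing schemes*, in which nobody speaks and $\mathsf K_i=h(\mathsf G^n)$ for a fixed function $h$.

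## III. Main results

Define
$$s:=\sup_{\mathsf Q}\frac{\min_{i\in A}I(\mathsf Q\wedge\mathsf Z_i|\mathsf G)}{I(\mathsf Q\wedge\mathsf Z_A|\mathsf G)},\qquad\kappa:=\frac s{1-s}.\tag{3}$$
The supremum is over finite-valued $\mathsf Q$ that make the denominator positive, and $s:=0$ if there are none.

**Theorem 1.** *For every finite source, $s<1$. For all $n\ge1$, $c\ge0$, $\epsilon\ge0$ and $0<\eta<1-\epsilon$,*
$$\ell_\epsilon(n)\le L_\epsilon(n,c)\le\ell_{\epsilon+\eta}(n)+\kappa c+(\kappa+4)\log\frac3\eta+1.\tag{4}$$

The additive loss in (4) does not depend on the block length, the number of rounds, the helpers or the wiretapper. The proof only needs $\mathsf Z_A^n$ to be i.i.d., so the observations of the helpers and the wiretapper may depend on the whole block in any way.

To state the asymptotic consequences, let $v:=\operatorname{Var}[\log P_{\mathsf G|\mathsf Z_D}(\mathsf G|\mathsf Z_D)]$, let $\Phi$ be the standard normal distribution function, and put
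$$\Delta_\epsilon(n,c):=L_\epsilon(n,c)-nH(\mathsf G|\mathsf Z_D)-\sqrt{nv}\,\Phi^{-1}(\epsilon),\qquad
\gamma:=\sup_{R>0}\frac{C_{\rm S}(R)-H(\mathsf G|\mathsf Z_D)}R.$$

**Theorem 2.** *Fix a finite source and $\epsilon\in(0,1)$.*

*(a) Uniformly in $c\ge0$,*
$$-O(\log n)\le\Delta_\epsilon(n,c)\le\kappa c+O(\log n).$$

*(b) For all $R\geq0$, $H(\mathsf G|\mathsf Z_D)\le C_{\rm S}(R)\le H(\mathsf G|\mathsf Z_D)+\kappa R$. The upper bound also applies to the key rate of schemes that satisfy only (2) and use $nR+o(n)$ bits.*

*(c) If $c_n=o(n)$, then $\Delta_\epsilon(n,c_n)\ge\gamma c_n-o(c_n+\sqrt n)$.*

*(d) Suppose that some user outside $S\cup D$ observes $\mathsf Z_A$, and that $I(\mathsf Z_A\wedge\mathsf Z_D|\mathsf G)=0$. Then $\gamma=\kappa$, and for every $c_n=o(n)$,*
$$L_\epsilon(n,c_n)=nH(\mathsf G|\mathsf Z_D)+\sqrt{nv}\,\Phi^{-1}(\epsilon)+\kappa c_n+o(c_n+\sqrt n).$$

Part (b) with $R=0$ recovers (1). Part (a) shows that (1) persists at every error level $\epsilon<1$, and it gives the exact second-order term when $c_n=o(\sqrt n)$. This range is the largest possible whenever discussion helps at some rate: if $\gamma>0$, then by (a) and (c), $\Delta_\epsilon(n,c_n)=o(\sqrt n)$ if and only if $c_n=o(\sqrt n)$.

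Every $P_{\mathsf Z_A}$ occurs in (d), by taking $D=\emptyset$ and one helper who observes $\mathsf Z_A$. Hence there is no $P_{\mathsf Z_A}$ for which (4) holds for all helpers with a smaller coefficient of $c$.

The constant has a simple bound for *finite linear sources*, where $\mathsf Z_i=\mathsf xM_i$ for a uniform vector $\mathsf x$ and fixed matrices $M_i$ over a finite field. For hypergraphical sources, related bounds on the capacity appear in [8, Propositions 5 and 6].

**Proposition 1.** *If $\mathsf Z_A$ is a finite linear source, then $\kappa\le m-1$.*

**Example.** Let $(\mathsf G,\mathsf Z_D)$ be any finite pair, and let $\mathsf X_1,\dots,\mathsf X_m$ be independent uniform bits, independent of that pair. Active user $i$ observes $\mathsf G$ and every bit except $\mathsf X_i$. A vocal trusted helper observes $\mathsf Z_A$. Applying Proposition 1 conditionally on $\mathsf G$ gives $\kappa\le m-1$. If the helper announces $\mathsf X_1\oplus\dots\oplus\mathsf X_m$ for one sample, the active users gain the $m-1$ perfectly secret bits $\mathsf X_1,\dots,\mathsf X_{m-1}$. Thus, uniformly over $0\le c\le n$,
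$$L_\epsilon(n,c)=nH(\mathsf G|\mathsf Z_D)+\sqrt{nv}\,\Phi^{-1}(\epsilon)+(m-1)c+O(\log n).$$

We turn to quantum sources. The users share $\rho^{\otimes n}$, where $\rho$ is a state on a finite-dimensional space $\bigotimes_{i\in V}\mathcal H_i$. By restricting to supports, we assume that each marginal $\rho_i$ is invertible.

Following a fixed schedule, the users apply local isometries and measurements that may depend on the transcript. They announce measurement outcomes, and they may also pass qubits to each other. Local spaces may grow, and nothing is discarded. A scheme uses $c$ bits if the logarithm of the number of possible transcripts, plus the number of qubits passed, is at most $c$. Each active user obtains $\mathsf K_i$ by a final measurement. The wiretapper holds the transcript and the entire final systems of the users in $D$. The error is defined as before, with trace distance.

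**Definition 1.** A *common measurement* consists of projective measurements $\{E_{i,g}\}_{g\in G}$, $i\in A$, with all $E_{i,g}\ne0$, whose outcomes on $\rho$ coincide with probability one. It is *maximal* if $|G|$ is as large as possible.

For instance, measuring a bipartite pure state in its Schmidt bases is a maximal common measurement. Fix a maximal common measurement with outcome $\mathsf G$, and define $\ell_\epsilon(n)$ by hashing $\mathsf G^n$. With $\rho_{GD}$ the joint state of $\mathsf G$ and the untrusted helpers, $H(\mathsf G|\mathsf Z_D)$ is now the conditional von Neumann entropy, and
$$v:=\operatorname{tr}\rho_{GD}(\log\rho_{GD}-1\otimes\log\rho_D)^2-H(\mathsf G|\mathsf Z_D)^2.$$

**Theorem 3.** *For every finite-dimensional quantum source, (4) and Theorem 2(a)–(c) hold with $\kappa$ replaced by a finite constant $\kappa_{\rm q}$, and with $\mathsf K=\mathsf K_1$ in (2). The constant depends only on $\rho_A$ and the chosen maximal common measurement.*

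## IV. Discussion

Theorems 1 and 3 share one argument. If hashing $\mathsf G^n$ fails, the wiretapper can place $\mathsf G^n$ in a short list. She can then place any agreed key in a list that is longer by a factor of about $2^{\kappa c}$. Her probability of success is almost preserved in this step, which is why the second-order term survives.

In the classical case, an agreed key is nearly determined by $(\mathsf F,\mathsf G^n)$ and about $\kappa c$ further bits. This is false for quantum sources. Two users with a maximally entangled state can obtain their key in a basis complementary to that of $\mathsf G$. The proof must therefore control the interference between different values of $\mathsf G^n$ together with the wiretapper's measurements. Lemmas C4 and C5 do this.

Quantum maximal correlation and hypercontractivity were applied to local state transformations in [14], [15]. Hypercontractivity of product semigroups was proved in [16], and the two-user case of Lemma C3 is close to that result.

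We do not determine the slope $\gamma$ for a general source, and it can be smaller than $\kappa$ outside the setting of Theorem 2(d). We also leave open the best value of $\kappa_{\rm q}$ and the optimal error exponents.

## Appendix A. Proof of Theorem 1

A *test* is a $[0,1]$-valued function of the wiretapper's view, read as a probability of acceptance. In the quantum case it is an operator $0\le\Gamma\le1$ on her system. We derive (4) from the following lemma, and then prove that $s<1$ and that the lemma holds.

**Lemma A1.** *For every $n$ and every real $J>0$, there is $\pi\in[0,1]$ with the following properties.*

*(i) For every integer $M\ge1$, some hashing scheme with $M$ key values has error at most $\pi+\sqrt{M/J}$.*

*(ii) For every scheme using $c$ bits and every $\delta\in(0,1/3]$, there are tests $\Gamma_k$, $k\in K$, such that*
$$\sum_k\Gamma_k\le J':=J\,2^{\kappa c}\delta^{-\kappa-1},\qquad
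\Pr\{\mathsf K_1=\dots=\mathsf K_m,\ \Gamma_{\mathsf K_1}\text{ rejects}\}\le1-\pi+\delta.$$

The lower bound in (4) holds by definition. For the upper bound, take a scheme with error at most $\epsilon$. Set $\delta=\eta/3$ and choose $J$ so that $J'=\delta|K|$. Under $P_{\rm unif}\times P_{\mathsf W}$, the event in (ii) has probability at least $1-J'/|K|=1-\delta$. Hence $\pi\le\epsilon+2\delta$.

If $\delta^2J\ge1$, then (i) with $M=\lfloor\delta^2J\rfloor$ gives $\ell_{\epsilon+\eta}(n)\ge\log(\delta^2J)-1$. Otherwise this inequality is trivial. Since
$$\log(\delta^2J)=\log|K|-\kappa c-(\kappa+4)\log(1/\delta),$$
we obtain (4).

### A. Hypercontractivity given the common function

If $H(\mathsf Z_i|\mathsf G)=0$ for some $i\in A$, then $s=0$. For the other case we use a conditional form of the known equivalence between information inequalities and hypercontractivity [12], [17].

**Lemma A2.** *Suppose $H(\mathsf Z_i|\mathsf G)>0$ for all $i\in A$. Then $0<s<1$, and there is a probability vector $\lambda$ such that, for all $n$, all $g\in G^n$ and all $[0,1]$-valued functions $f_i$,*
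$$\mathbb E\Big[\prod_if_i(\mathsf Z_i^n)\,\Big|\,\mathsf G^n=g\Big]\le\prod_i\mathbb E[f_i(\mathsf Z_i^n)\,|\,\mathsf G^n=g]^{\lambda_i/s}.\tag{A1}$$

*Proof.* First take $n=1$. Let $P_g$ be the law of $\mathsf Z_A$ given $\mathsf G=g$, and denote marginals by a subscript $i$. For a distribution $q\ll P_g$ with $q\ne P_g$, let
$$x(g,q):=\left(\frac{\mathrm D(q_i\|P_{g,i})}{\mathrm D(q\|P_g)}\right)_{i\in A}\in[0,1]^m.$$
Let $\mathcal C$ be the closed convex hull of these vectors.

The vector of ratios $I(\mathsf Q\wedge\mathsf Z_i|\mathsf G)/I(\mathsf Q\wedge\mathsf Z_A|\mathsf G)$ lies in $\mathcal C$, as one sees by conditioning on $(\mathsf G,\mathsf Q)$. Conversely, given a convex combination $\sum_{j\geq 1}\alpha_jx(g^{(j)},q^{(j)})$ and a small $t>0$, set
$$\Pr\{\mathsf Q=j,\mathsf Z_A=z\}=\frac{t\alpha_jq^{(j)}(z)}{\mathrm D(q^{(j)}\|P_{g^{(j)}})},$$
and assign the remaining mass to $\mathsf Q=0$. The value $0$ contributes $O(t^2)$ to each conditional mutual information, so the vector of ratios tends to the given combination as $t\to0$. Thus $s=\max_{x\in\mathcal C}\min_ix_i$. By the minimax theorem, some probability vector $\lambda$ satisfies
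$$\sum_i\lambda_i\mathrm D(q_i\|P_{g,i})\le s\,\mathrm D(q\|P_g)\qquad\text{for all }g\text{ and }q\ll P_g.\tag{A2}$$
For each $i$, choose $g$ with $P_{g,i}$ nondegenerate, and let $q$ be $P_g$ conditioned on a value of $\mathsf Z_i$. Then $x_i(g,q)=1$, so $\lambda_i\le s$. In particular $s>0$.

To prove $s<1$, we bound $\frac1m\sum_ix_i(g,q)$ away from 1. It equals 1 only if $f=q/P_g-1$ is a function of each $z_i$ on the support of $P_g$. Maximality of $\mathsf G$ then forces $f=0$. As $q\to P_g$, the average is
$$(1+o(1))\,\frac1m\sum_i\frac{\mathbb E_{P_g}\big[\mathbb E_{P_g}[f|\mathsf Z_i]^2\big]}{\mathbb E_{P_g}[f^2]}.$$
The average of these quadratic ratios is below 1 for every nonzero $f$ of mean zero, for the same reason. Compactness, used both near $P_g$ and away from it, gives $s<1$.

Inequality (A2) extends to $P_g=\prod_jP_{g_j}$ for $g\in G^n$. Indeed, expand both sides by the chain rule. By convexity, conditioning on $\mathsf Z_A^{j-1}$ in place of $\mathsf Z_i^{j-1}$ can only increase the terms on the left, and (A2) then applies to each sample.

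Finally, let $\alpha>0$ be the left side of (A1), and let $\mu_i$ be the expectations on the right. Put $q=P_g\prod_if_i/\alpha$ and $e_i=-\mathbb E_q\log f_i\ge0$. Then
$$\mathrm D(q\|P_g)=-\log\alpha-\sum_ie_i,\qquad \mathrm D(q_i\|P_{g,i})\ge-\log\mu_i-e_i.$$
Substituting into (A2) and using $\lambda_i\le s$ gives $s\log\alpha\le\sum_i\lambda_i\log\mu_i$. ∎

### B. Proof of Lemma A1

Write $P$ for the law of $(\mathsf G^n,\mathsf Z_D^n)$. Define
$$\mathcal L(z):=\{g:P(g|z)\ge1/J\},\qquad\pi:=\Pr\{\mathsf G^n\in\mathcal L(\mathsf Z_D^n)\},$$
so that $|\mathcal L(z)|\le J$.

Part (i) is the usual leftover hashing argument. Choose $h$ uniformly at random. The mass inside the lists contributes at most $\pi$ to the error. By a variance bound, the expected contribution of the remaining mass is at most
$$\frac12\sum_zM\Big(\frac1M\sum_{g\notin\mathcal L(z)}P(g,z)^2\Big)^{1/2}\le\frac12\sqrt{M/J}.$$

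For (ii), it suffices to find sets $\mathcal K(f,g)\subseteq K$ of size at most $2^{\kappa c}\delta^{-\kappa-1}$ with
$$\Pr\{\mathsf K_1=\dots=\mathsf K_m\notin\mathcal K(\mathsf F,\mathsf G^n)\}\le\delta.\tag{A3}$$
We then let $\Gamma_k$ accept when $k\in\bigcup_{g\in\mathcal L(\mathsf Z_D^n)}\mathcal K(\mathsf F,g)$.

Suppose first that Lemma A2 applies. For each transcript $f$, define a distribution on $K$ by
$$w(k|f,g):=\sum_i\lambda_i\Pr\{\phi_i(f,\mathsf Z_i^n,\mathsf U_i)=k\,|\,\mathsf G^n=g\}.$$
Here $f$ is a fixed argument, and there is no conditioning on $\mathsf F$. Drop the requirement $\mathsf F=f$, average over the independent $\mathsf U_i$, and apply (A1) and the weighted AM–GM inequality. This gives
$$\Pr\{\mathsf F=f,\ \mathsf K_i=k\ \forall i\,|\,\mathsf G^n=g\}\le w(k|f,g)^{1/s}=w(k|f,g)^{1+1/\kappa}.$$
Let $\mathcal K(f,g)=\{k:w(k|f,g)\ge(\delta2^{-c})^\kappa\}$. This set has at most $(2^c/\delta)^\kappa$ elements. Summing over $k\notin\mathcal K(f,g)$ gives at most $\delta2^{-c}$, and summing over $f$ gives (A3).

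Otherwise some active user, say user 1, has $H(\mathsf Z_1|\mathsf G)=0$. Given $\mathsf G^n=g$, the event $\mathsf F=f$ is the intersection of an event determined by $\mathsf U_1$ and one determined by $(\mathsf Z_V^n,\mathsf U_{V\setminus\{1\}})$. Hence $\mathsf K_1$ and $\mathsf K_2$ are independent given $(\mathsf F,\mathsf G^n)$. The sets $\mathcal K(f,g)=\{k:\Pr\{\mathsf K_1=k|f,g\}\ge\delta\}$ have size at most $1/\delta$ and satisfy (A3). ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

Write $H=H(\mathsf G|\mathsf Z_D)$. The proofs of (a)–(c) are written to cover quantum sources as well.

### A. Proof of Theorem 2

We use two known expansions. The first is that of privacy amplification [18], [19, Corollary 24]: for fixed $\epsilon\in(0,1)$,
$$\ell_\epsilon(n)=nH+\sqrt{nv}\,\Phi^{-1}(\epsilon)+O(\log n).\tag{B1}$$
For the second, let $\tau_g$ be the subnormalized state of $\mathsf Z_D^n$ on the event $\mathsf G^n=g$, and let $\tau=\sum_g\tau_g$. Let $\beta_n(x)$ be the minimum of $\sum_g\operatorname{tr}\tau T_g$ over tests with $\sum_g\operatorname{tr}\tau_gT_g\ge x$. The second-order expansion of hypothesis testing [20], [21] states that
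$$\log\beta_n\big(\epsilon+O(n^{-1/2})\big)=nH+\sqrt{nv}\,\Phi^{-1}(\epsilon)+O(\log n).\tag{B2}$$

*(a)* The lower bound follows from (B1). For the upper bound, let $\eta=n^{-1/2}$ and let $T_g$ attain $\beta=\beta_n(\epsilon+3\eta)$. Given a hash function $h$ with $M$ values, put
$$B_k=\sum_{g:h(g)=k}T_g,\qquad\Gamma_k=B_k(B_k+\eta)^{-1}.$$
Then $\Gamma_k\le B_k/\eta$, and $\Gamma_{h(g)}\ge T_g/(1+\eta)$ by operator monotonicity. These tests show that the error of $h$ is at least $\epsilon+2\eta-\beta/(\eta M)$. Thus $\ell_{\epsilon+\eta}(n)\le\log(\beta/\eta^2)$. Now apply (4) and (B2).

*(b)* The bounds on $C_{\rm S}(R)$ follow from (a). For schemes satisfying (2), fix $\xi>0$ and apply Lemma A1 with $J=2^{n(H+\xi)}$ and $\delta=1/n$. We have $\pi\to1$, since otherwise (i) with $M=\lfloor2^{n(H+\xi/2)}\rfloor$ would contradict (B1).

By (ii) and (2), $\Gamma_{\mathsf K}$ accepts with probability $1-o(1)$. For a uniform key independent of $\mathsf W$, it accepts with probability at most $J'/|K|$. When $|K|\ge J'$, data processing gives
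$$o(n)=\log|K|-H(\mathsf K|\mathsf W)\ge(1-o(1))\log(|K|/J')-1.$$
In either case $\log|K|\le n(H+\xi+\kappa R)+o(n)$, and $\xi$ is arbitrary.

*(c)* Fix $R>0$ and $\xi\in(0,\epsilon)$, and let $t=\lfloor c_n/R\rfloor$. Use a scheme with error $\xi$ and $tR$ bits on the first $t$ samples, and hash the others with error $\epsilon-\xi$. The errors add, so
$$L_\epsilon(n,c_n)\ge t(C_{\rm S}(R)-\xi)+(n-t)H+\sqrt{(n-t)v}\,\Phi^{-1}(\epsilon-\xi)-O(\log n).$$
Since $t=o(n)$, the claim follows by letting $\xi\downarrow0$ and taking the supremum over $R$.

*(d)* By (a)–(c), it suffices to prove $\gamma\ge\kappa$ when $s>0$. Take $\mathsf Q$ in (3), with numerator $a$ and denominator $b>a$. We may include $\mathsf G$ in $\mathsf Q$.

Fix $\xi>0$. By the covering lemma [22], for large $t$ there is a function $\mathsf Y$ of $\mathsf Z_A^t$, the index of a jointly typical $\mathsf Q$-codeword, such that
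$$H(\mathsf Y)\le t(H(\mathsf G)+b+\xi),\qquad\min_iI(\mathsf Y\wedge\mathsf Z_i^t)\ge t(H(\mathsf G)+a-\xi).$$
The user who observes $\mathsf Z_A$ conveys i.i.d. copies of $\mathsf Y$ to all active users by Slepian–Wolf coding. This needs a rate just above $\max_iH(\mathsf Y|\mathsf Z_i^t)\le t(b-a+2\xi)$ per copy. Privacy amplification then achieves any key rate per copy below
$$H(\mathsf Y|\mathsf Z_D^t)-\max_iH(\mathsf Y|\mathsf Z_i^t)=\min_iI(\mathsf Y\wedge\mathsf Z_i^t)-I(\mathsf Y\wedge\mathsf Z_D^t)\ge t(H+a-\xi).$$
The last step uses $I(\mathsf Y\wedge\mathsf Z_D^t)\le tI(\mathsf Z_A\wedge\mathsf Z_D)=tI(\mathsf G\wedge\mathsf Z_D)$. Letting $\xi\downarrow0$ gives $\gamma\ge a/(b-a)$, whose supremum is $\kappa$. ∎

### B. Proof of Proposition 1

Let $\mathsf Y_j$ be $\mathsf x$ times a basis of the intersection of the column spaces of $M_1,\dots,M_j$. Up to bijections, $\mathsf Y_1=\mathsf Z_1$, and $\mathsf Y_m=\mathsf G$ by [7, Theorem 2]. Counting dimensions gives
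$$H(\mathsf Y_{j-1})+H(\mathsf Z_j)=H(\mathsf Y_{j-1},\mathsf Z_j)+H(\mathsf Y_j).$$
Conditionally on $\mathsf Q$, the same relation holds with $\ge$, by submodularity. Hence
$$I(\mathsf Q\wedge\mathsf Y_{j-1})+I(\mathsf Q\wedge\mathsf Z_j)\le I(\mathsf Q\wedge\mathsf Z_A)+I(\mathsf Q\wedge\mathsf Y_j).$$
Sum over $j=2,\dots,m$ and subtract $mI(\mathsf Q\wedge\mathsf G)$ to get
$$\sum_iI(\mathsf Q\wedge\mathsf Z_i|\mathsf G)\le(m-1)I(\mathsf Q\wedge\mathsf Z_A|\mathsf G).$$
Thus $s\le(m-1)/m$. ∎

## Appendix C. Proof of Theorem 3

It suffices to prove Lemma A1 for quantum schemes, with $\kappa_{\rm q}$ in place of $\kappa$. The deductions of (4) and Theorem 2(a)–(c) are unchanged.

Let $\psi$ purify the state of the $n$ samples. For $g\in G^n$, let $\mathcal H_{i,g}$ be the range of $E_{i,g}=\bigotimes_jE_{i,g_j}$. Since the outcomes agree, we can write
$$E_{i,g}\psi=a_g\psi_g\qquad\text{for all }i\in A,$$
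where $a_g=\sqrt{\Pr\{\mathsf G^n=g\}}$ and $\psi_g$ is a unit vector. Let $\langle\cdot\rangle_g$ denote expectation in $\psi_g$. The marginal of $\psi_g$ on the active users is a product $\omega_g=\bigotimes_j\omega_{g_j}$. Its one-user marginals $\omega_{i,g}$ are invertible on $\mathcal H_{i,g}$.

For $X:\mathcal H_{i,g'}\to\mathcal H_{i,g}$, define
$$\|X\|_p:=\big\|\omega_{i,g}^{1/(2p)}X\,\omega_{i,g'}^{1/(2p)}\big\|_{S_p},$$
where $S_p$ denotes the Schatten norm.

### A. Hashing

The next lemma is a variant of the leftover hash lemma of Regula and Tomamichel [19]. The idea of approximating $\tau_g$ by a Hermitian operator that need not be positive is theirs.

**Lemma C1.** *There are tests $T_g$ on $\mathsf Z_D^n$ with $\sum_gT_g^2\le J$ such that Lemma A1(i) holds with $\pi:=\sum_g\operatorname{tr}\tau_gT_g$.*

*Proof.* Maximize the concave function
$$\sum_g\operatorname{tr}\tau_gT_g-\frac1{2J}\Big\|\sum_gT_g^2\Big\|_{S_\infty}$$
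over Hermitian $T_g\le1$. A maximizer exists because of the quadratic penalty. Let $\nu=\|\sum_gT_g^2\|_{S_\infty}$ at the maximizer. The optimality conditions give a state $\sigma$ with $\sum_g\operatorname{tr}\sigma T_g^2=\nu$ such that
$$Q_g:=\tau_g-\frac{\sigma T_g+T_g\sigma}{2J}\ge0,\qquad\operatorname{tr}Q_g(1-T_g)=0.$$
Therefore $0\le\sum_g\operatorname{tr}Q_g=\sum_g\operatorname{tr}\tau_gT_g-\nu/J$, which implies $\nu\le J$.

Choose $h$ uniformly at random, and put $\chi_{k,g}=1\{h(g)=k\}-1/M$ and $C_k=\sum_g\chi_{k,g}T_g$. The error is
$$\frac12\sum_k\Big\|\sum_g\chi_{k,g}\tau_g\Big\|_{S_1}\le\sum_g\operatorname{tr}Q_g+\frac1{2J}\sum_k\sqrt{\operatorname{tr}\sigma C_k^2}.$$
As $\mathbb E\operatorname{tr}\sigma C_k^2\le\nu/M$, the expected error is at most $\sum_g\operatorname{tr}\tau_gT_g+\sqrt{M/J}$. Finally, replace each $T_g$ by its positive part. This does not increase $T_g^2$ or decrease $\operatorname{tr}\tau_gT_g$. ∎

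### B. Hypercontractivity for a fixed outcome

In this subsection we fix $g$ and omit it from the notation. On the operators of user $i$, define the symmetric bilinear form
$$[X,Y]:=\operatorname{tr}\omega_i^{1/2}X\omega_i^{1/2}Y.$$
On Hermitian operators it is an inner product with norm $\|\cdot\|_2$. It is nonnegative on pairs of positive operators, so $\|\cdot\|_2$ is monotone on positive operators, and
$$\|X\|_2^2\le[X,1]=\langle X\rangle\qquad\text{for }0\le X\le1.\tag{C1}$$
Equality means $X\omega_i^{1/2}(1-X)=0$. This holds exactly when $X$ is a projection commuting with $\omega_i$.

Define a map $\mathcal T_{ji}$ from the operators of user $i$ to those of user $j$ by $[\mathcal T_{ji}X,Y]=\langle X\otimes Y\rangle$. It is unital, preserves means, and is a completely positive map composed with a transpose. Its adjoint is $\mathcal T_{ij}$. The self-adjoint map $\mathcal T_{ij}\mathcal T_{ji}$ is positive and unital, so it has spectral radius 1. Hence $\mathcal T_{ji}$ is a contraction for $\|\cdot\|_2$. Put
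$$\mathcal T:=\mathcal T_{m,m-1}\cdots\mathcal T_{21},\qquad\mathcal S:=\mathcal T^*\mathcal T.$$
Both maps are tensor products over the $n$ samples.

**Lemma C2.** *For $n=1$, the only fixed points of $\mathcal S$ are the scalars.*

*Proof.* The map $\mathcal S$ contains an even number of transposes, so it is completely positive. It is unital and preserves the faithful state $\omega_1$. A fixed point $X$ therefore gives equality in the Schwarz inequality $\mathcal S(X^\dagger X)\ge X^\dagger X$, as does $X^\dagger$. By Choi's multiplicative domain theorem [23], the fixed points form a $*$-algebra $\mathcal N$, and $\mathcal S(XY)=X\mathcal S(Y)$ for $X\in\mathcal N$ and all $Y$.

Let $\mathcal DX=\omega_1^{1/2}X\omega_1^{-1/2}$. For $X\in\mathcal N$ and all $Y$,
$$[\mathcal S\mathcal DX,Y]=[\mathcal DX,\mathcal SY]=\operatorname{tr}\omega_1X\mathcal S(Y)=\operatorname{tr}\omega_1XY=[\mathcal DX,Y].$$
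So $\mathcal N$ is invariant under $\mathcal D$, which is diagonalizable with positive eigenvalues.

Suppose $\mathcal N$ is nontrivial. It then contains a nonscalar $X$ with $\mathcal DX=\zeta X$. If $\zeta=1$, one of $X+X^\dagger$ and $\mathrm i(X-X^\dagger)$ is nonscalar and commutes with $\omega_1$. If $\zeta\ne1$, then $X$ is singular, being similar to $\zeta X$, and $X^\dagger X$ is nonscalar and commutes with $\omega_1$. Taking a spectral projection gives a projection $Q_1\in\mathcal N$ that commutes with $\omega_1$ and has mean $q\in(0,1)$.

Put $Q_i=\mathcal T_{i,i-1}Q_{i-1}$. Each $Q_i$ lies between 0 and 1 and has mean $q$. Also $\|Q_i\|_2^2=q$, because each step is a contraction and $\|\mathcal TQ_1\|_2=\|Q_1\|_2$. By the equality case of (C1), each $Q_i$ is a projection. Since $\langle Q_{i-1}\otimes Q_i\rangle=[Q_i,Q_i]=q$, the measurements $\{Q_i,1-Q_i\}$ agree with probability one. They split the outcome $g$ in two, contradicting maximality. ∎

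The first step of the next proof is a reduction to the Boolean cube of the kind used by Volberg and Zhang [24].

**Lemma C3.** *There is $\vartheta>0$ such that, for all $n$, all $g\in G^n$ and all $0\le X_i\le1$,*
$$\langle X_1\otimes\dots\otimes X_m\rangle\le\mu^{1+\vartheta},\qquad\text{where }\mu:=\max_i\langle X_i\rangle.$$

*Proof.* For sample $j$, choose an orthonormal Hermitian eigenbasis $e_{j,0}=1,e_{j,1},\dots$ of the one-sample map $\mathcal S$. By Lemma C2 and the finiteness of $G$, the eigenvalues other than that of $e_{j,0}$ lie in $[0,r]$ for a fixed $r\in(0,1)$. Fix $\xi>0$, independent of $n$ and $g$, so small that $\xi^2/2<r$ and $1+\xi\sum_{b\ge1}y_{j,b}e_{j,b}\ge0$ for all signs $y_{j,b}$.

Let $\hat X(b)$ be the coefficients of $X_1$ in the product basis, and let $|b|$ count the nonzero entries of the multi-index $b$. The function
$$f(y):=\Big[\bigotimes_j\Big(1+\xi\sum_{b\ge1}y_{j,b}e_{j,b}\Big),\,X_1\Big]$$
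takes values in $[0,1]$ and has mean at most $\mu$ under uniform signs. Its nonzero Fourier coefficients are among the $\xi^{|b|}\hat X(b)$, of degree $|b|$. Bonami's inequality [25], in the form $\sum_I2^{-|I|}\hat f(I)^2\le(\mathbb E|f|^{3/2})^{4/3}$, gives
$$\sum_b(\xi^2/2)^{|b|}\hat X(b)^2\le\mu^{4/3}.$$
Also $\sum_b\hat X(b)^2\le\mu$ by (C1). Write $r=(\xi^2/2)^u$ with $0<u<1$. Hölder's inequality yields
$$\|\mathcal TX_1\|_2^2\le\sum_br^{|b|}\hat X(b)^2\le\mu^{1+u/3}.\tag{C2}$$

Now replace the operators one at a time. Put $W_1=X_1$, and define $W_i$ for $i\ge2$ by
$$[W_i,Y]=\langle W_1\otimes\dots\otimes W_{i-1}\otimes Y\otimes X_{i+1}\otimes\dots\otimes X_m\rangle\qquad\text{for all }Y.$$
By induction, $0\le W_i\le\mathcal T_{i,i-1}W_{i-1}\le1$, so $W_m\le\mathcal TX_1$. Let
$$\Lambda_i:=\langle W_1\otimes\dots\otimes W_i\otimes X_{i+1}\otimes\dots\otimes X_m\rangle.$$
For $i\ge2$ we have $\Lambda_i=\|W_i\|_2^2$ and $\Lambda_{i-1}=[W_i,X_i]\le\sqrt{\Lambda_i\mu}$. Assuming $\mu>0$, (C2) gives
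$$(\Lambda_1/\mu)^{2^{m-1}}\le\Lambda_m/\mu\le\mu^{u/3}.$$
Take $\vartheta=2^{1-m}u/3$. ∎

### C. Interference between outcomes

**Lemma C4.** *There is $\theta\in(0,1/2)$, depending only on $m$ and $\vartheta$, with the following property. For all $n$ and $g,g'\in G^n$, all contractions $X_i:\mathcal H_{i,g'}\to\mathcal H_{i,g}$ and every contraction $Y$ on $\mathsf Z_D^n$,*
$$\Big|\langle\psi_g|\bigotimes_iX_i\otimes Y|\psi_{g'}\rangle\Big|\le\frac1m\sum_i\big(\|X_i\|_2^2\big)^{1-\theta}\Big(\|X_i\|_1^2\sqrt{\langle YY^\dagger\rangle_g\langle Y^\dagger Y\rangle_{g'}}\Big)^\theta.$$

*Proof.* Let $p_0=m-1+1/(1+\vartheta)<m$. Choose $\theta$ so small that
$$p_1:=\frac{p_0}{1-2\theta}<p:=\frac m{1+\theta}.$$
We first show that, for $X_i\ge0$ on $\mathcal H_{i,g}$ and $0\le Y\le1$,
$$\Big\langle\bigotimes_iX_i\otimes Y\Big\rangle_g\le\langle Y\rangle_g^{2\theta}\prod_i\|X_i\|_p.\tag{C3}$$

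Suppose the $X_i$ are projections, and call the left side $\Lambda$. Use Lemma C3 for the index with the largest mean, and $\Lambda\le\langle X_i\rangle_g$ for the others. This gives $\Lambda^{p_0}\le\prod_i\langle X_i\rangle_g$. Since also $\Lambda\le\langle Y\rangle_g$,
$$\Lambda\le\langle Y\rangle_g^{2\theta}\prod_i\langle X_i\rangle_g^{1/p_1}.$$

Next suppose each $X_i\ge0$ commutes with $\omega_{i,g}$, and normalize it so that $\|X_i\|_p^p=\langle X_i^p\rangle_g=1$. Write $X_i=\int_0^\infty1\{X_i>t\}\,dt$. The projection in the integrand has mean at most $\min(1,t^{-p})$. Hence (C3) holds with the extra factor
$$C=\Big(\int_0^\infty\min(1,t^{-p/p_1})\,dt\Big)^m<\infty.$$

For general $X_i\ge0$, apply this bound to $\psi_g^{\otimes t}$, $Y^{\otimes t}$ and $\mathcal P_i(X_i^{\otimes t})$, where $\mathcal P_i$ is the pinching onto the eigenspaces of $\omega_{i,g}^{\otimes t}$. This is allowed because the active marginal of $\psi_g^{\otimes t}$ is $\omega_{(g,\dots,g)}$. Pinching does not increase $\|\cdot\|_p$, and the pinching inequality [26] gives
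$$X_i^{\otimes t}\le(t+1)^{\dim\mathcal H_{i,g}}\,\mathcal P_i(X_i^{\otimes t}).$$
Taking $t$-th roots and letting $t\to\infty$ proves (C3).

Now take $X_i$ and $Y$ as in the lemma. The polar decomposition of $\omega_{i,g}^{1/(2p)}X_i\omega_{i,g'}^{1/(2p)}$ gives a factorization $X_i=C_i^\dagger C_i'$ with
$$\|C_i^\dagger C_i\|_p=\|C_i'^\dagger C_i'\|_p=\|X_i\|_p.$$
Likewise $Y=C_0^\dagger C_0'$, with $C_0^\dagger C_0=(YY^\dagger)^{1/2}$ and $C_0'^\dagger C_0'=(Y^\dagger Y)^{1/2}$. Apply Cauchy–Schwarz, then (C3) for $g$ and for $g'$, and then concavity of the square root. The left side of the lemma is at most
$$\big(\langle YY^\dagger\rangle_g\langle Y^\dagger Y\rangle_{g'}\big)^{\theta/2}\prod_i\|X_i\|_p.$$

The function $t\mapsto\log\|X\|_{1/t}$ is convex on $[0,1]$. This is the three-lines theorem for Schatten norms [27], applied to $z\mapsto\omega_{i,g}^{z/2}X\omega_{i,g'}^{z/2}$. Use the points $1,\frac12,0$ with weights $\frac{2\theta}m,\frac{2(1-\theta)}m,1-\frac2m$, whose mean is $1/p$. As $X_i$ is a contraction,
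$$\|X_i\|_p^m\le\|X_i\|_1^{2\theta}\|X_i\|_2^{2(1-\theta)}.$$
The AM–GM inequality $\prod_i\|X_i\|_p\le\frac1m\sum_i\|X_i\|_p^m$ completes the proof. ∎

With $T_g$ from Lemma C1, define $\varphi:=\sum_ga_gT_g\psi_g$. The vectors $(1-T_g)\psi_g$ are orthogonal, so
$$\|\psi-\varphi\|^2=\sum_ga_g^2\langle(1-T_g)^2\rangle_g\le1-\pi.\tag{C4}$$

**Lemma C5.** *Let $\Pi_{i,k}\ge0$ act on $\mathcal H_i^{\otimes n}$, with $\sum_k\Pi_{i,k}\le1$ for each $i\in A$. For every $\beta>0$ there are operators $B_k\ge0$ on $\mathsf Z_D^n$ such that*
$$\sum_kB_k\le m\beta J,\qquad\sum_k\langle\varphi|\bigotimes_i\Pi_{i,k}\otimes(1+B_k)^{-1}|\varphi\rangle\le\beta^{-\theta}.$$

*Proof.* Put
$$w_i(k|g)=\langle\Pi_{i,k}\rangle_g,\qquad B_k=\beta\sum_{i,g}w_i(k|g)T_g^2,\qquad R_k=(1+B_k)^{-1}.$$
The bound on $\sum_kB_k$ is immediate.

Expand the second sum over $(k,g,g')$. Apply Lemma C4 to each term, with $X_i=E_{i,g}\Pi_{i,k}E_{i,g'}$ and $Y=T_gR_kT_{g'}$. By Hölder's inequality, the sum is at most $\frac1m\sum_i\Sigma_i^{1-\theta}(\Sigma_i')^\theta$, where
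$$\Sigma_i=\sum_{k,g,g'}a_ga_{g'}\|X_i\|_2^2,\qquad
\Sigma_i'=\sum_{k,g,g'}a_ga_{g'}\|X_i\|_1^2\sqrt{\langle YY^\dagger\rangle_g\langle Y^\dagger Y\rangle_{g'}}.$$
With the state $\bar\omega_i=\bigoplus_ga_g^2\omega_{i,g}$, we have
$$\Sigma_i=\sum_k\operatorname{tr}\bar\omega_i^{1/2}\Pi_{i,k}\bar\omega_i^{1/2}\Pi_{i,k}\le\sum_k\operatorname{tr}\bar\omega_i\Pi_{i,k}\le1.$$

For $\Sigma_i'$, factor $\Pi_{i,k}$ into two square roots. Cauchy–Schwarz gives $\|X_i\|_1^2\le w_i(k|g)w_i(k|g')$. Moreover,
$$a_ga_{g'}\sqrt{\langle YY^\dagger\rangle_g\langle Y^\dagger Y\rangle_{g'}}\le\tfrac12\big(a_g^2\langle YY^\dagger\rangle_g+a_{g'}^2\langle Y^\dagger Y\rangle_{g'}\big).$$
Exchanging $g$ and $g'$ replaces $Y$ by $Y^\dagger$, so the two terms contribute equally. Hence
$$\Sigma_i'\le\sum_{k,g}a_g^2w_i(k|g)\Big\langle T_gR_k\Big(\sum_{g'}w_i(k|g')T_{g'}^2\Big)R_kT_g\Big\rangle_g\le\frac1\beta,$$
because the inner sum is at most $B_k/\beta$ and $R_kB_kR_k\le1$. ∎

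### D. Proof of Lemma A1(ii) for quantum schemes

Run the scheme coherently, giving a copy of the transcript to every user, to the wiretapper and to an environment. Group the wiretapper and the users in $D$ into a party $\mathrm w$. Group the trusted helpers, the environment and the purifying system into a party $0$.

Expand the resulting isometry over the transcripts and over the basis values of the qubits passed, as is standard in quantum communication complexity. Omit the transcripts of probability zero. This gives a contraction
$$U=\sum_{t=1}^NU_t,\qquad U_t=\bigotimes_{j\in A\cup\{0,\mathrm w\}}U_{j,t},\qquad N\le2^c,$$
where each $U_{j,t}$ is a contraction and $U\psi$ is the final state.

Let $\{\Pi_{i,k}\}_k$ be the final measurement of user $i$. For each $t$, apply Lemma C5 to the operators $U_{i,t}^\dagger\Pi_{i,k}U_{i,t}$ with $\beta=(3N/\delta)^{2/\theta}$, and call the resulting operators $B_{t,k}$. Define
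$$B_k=\sum_tU_{\mathrm w,t}B_{t,k}U_{\mathrm w,t}^\dagger,\qquad\Gamma_k=1-(1+B_k)^{-1}.$$
Since $2^c/\delta\ge3$,
$$\sum_k\Gamma_k\le\sum_kB_k\le mN\beta J\le J(2^c/\delta)^{\kappa_{\rm q}},\qquad\kappa_{\rm q}:=1+\log m+4/\theta.$$

The event in Lemma A1(ii) has probability $\|\Omega^{1/2}U\psi\|^2$, where
$$\Omega=\sum_k\bigotimes_i\Pi_{i,k}\otimes(1+B_k)^{-1}\le1.$$
We have $1+B_k\ge U_{\mathrm w,t}(1+B_{t,k})U_{\mathrm w,t}^\dagger$, so $(1+B_k)^{-1/2}U_{\mathrm w,t}(1+B_{t,k})^{1/2}$ is a contraction. Equivalently,
$$U_{\mathrm w,t}^\dagger(1+B_k)^{-1}U_{\mathrm w,t}\le(1+B_{t,k})^{-1}.$$
Lemma C5 therefore gives $\|\Omega^{1/2}U_t\varphi\|\le\beta^{-\theta/2}=\delta/(3N)$. By (C4) and the triangle inequality,
$$\|\Omega^{1/2}U\psi\|\le\|\psi-\varphi\|+\sum_t\|\Omega^{1/2}U_t\varphi\|\le\sqrt{1-\pi}+\delta/3.$$
The square of the right side is at most $1-\pi+\delta$. This proves Lemma A1(ii), and with it Theorem 3. ∎
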